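# Exact Approximation Thresholds for Submodular Maximum Coverage with a Budget on Covered Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running example of Du, Hua and Yang for the *submodular maximum coverage problem* (SMCP): choose sets of size at most $d$ so that their union has at most $b$ elements and the largest possible value. We show that their EM algorithm has worst-case ratio $1/d$ for large budgets. For every fixed $d\ge3$, the best ratio attainable in polynomial time is $1/(d-1)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the value is a submodular function of the union with curvature $\kappa$, the threshold is $\frac{1-\kappa}{d-1}+\kappa(1-e^{-1/(d-1)})$. For additive values we also find the threshold for every budget violation and every bounded range of values.

## 1 Introduction

In sensor placement, data subset selection and rule selection, both the benefit and the cost of a choice often show diminishing returns [4, 9]. This leads to SMCP, the problem of maximizing a monotone submodular function $g(X)$ subject to a monotone submodular constraint $f(X)\le b$. For general functions, no constant approximation is possible with polynomially many queries [9, 19].

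Du, Hua and Yang [4] approach SMCP with a variational EM algorithm. They illustrate it on a bipartite graph in which *the same covered nodes produce the value and use up the budget*. They claim the ratio $(1-\kappa_g)(1-2\Delta_f/b)$, where $\kappa_g$ is the curvature of $g$ and $\Delta_f=\max_j f(\{j\})$. This claim fails on their own example, where the worst-case ratio of EM tends to $1/\Delta_f$ (Section 6).

We determine how far any efficient algorithm can improve on that ratio. For $\Delta_f\le d$ and every fixed $d\ge3$, we prove matching upper and lower bounds.

| Value of the covered nodes | Allowed cost | Threshold |
|---|---|---|
| additive | $b$ | $\dfrac1{d-1}$ |
| additive | $\rho b$, $\rho\ge1$ | $\min\Big\{1,\dfrac{\rho}{d-1}\Big\}$ |
| additive, values in $[1,R]$ | $b$ | $\dfrac{R+d-2}{(d-1)R}$ |
| submodular, curvature at most $\kappa$ | $b$ | $\Gamma(d,\kappa):=\dfrac{1-\kappa}{d-1}+\kappa\big(1-e^{-1/(d-1)}\big)$ |

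A valuable node can always be covered at cost $d$. Sets that overlap like a tree lower this to about $d-1$ per node, and our algorithms realize that saving. An optimal solution may overlap so heavily that it pays about $1$ per node. Our lower bound shows that such solutions cannot be detected efficiently, so the tree-like saving is all that can be guaranteed.

## 2 Problem Definition

### 2.1 Formulation

As in Figure 1 of [4], the input is a bipartite graph with *squares* $[n]$ and *circles* $U$. Square $j$ covers a nonempty set $N(j)\subseteq U$ of size at most $d$, and $N(X)=\bigcup_{j\in X}N(j)$. Circles that no square covers are discarded. Given an integer $b\le|U|$, the problem is

$$\max_X\ g(X)=h(N(X))\qquad\text{s.t.}\qquad f(X)=|N(X)|\le b. \tag{1}$$

The function $h:2^U\to\mathbb R$ is monotone and submodular, has $h(\emptyset)=0$, and is given by a value oracle. It has *curvature at most $\kappa$* if $h(U)-h(U\setminus\{u\})\ge(1-\kappa)h(\{u\})$ for all $u$. This is a condition on $h$, and $\kappa_g$ may equal $1$ even when $\kappa=0$. The example in [4] is the *additive* case $h(S)=v(S)=\sum_{u\in S}v_u$ with $v_u\ge0$.

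Throughout, $d\ge3$ is fixed, $r=d-1$, and $L\ge2$ is an integer accuracy parameter. We fix an optimal solution $X^*$ and write $O=N(X^*)$ and $\mathrm{OPT}=h(O)$. A minimal optimal solution has at most $b$ squares, so enumeration solves (1) when $b$ is bounded by a constant.

We call $\alpha$ the *threshold* of a class of instances if two statements hold for every $\varepsilon>0$:

- Some polynomial-time algorithm has ratio $\alpha-\varepsilon$.
- If $\alpha<1$, no polynomial-time algorithm has ratio $\alpha+\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Randomized algorithms must always respect the allowed cost, and their value is measured in expectation.

### 2.2 Related Problems

Iyer and Bilmes [9] introduced SMCP and gave bicriteria algorithms. Their lower bounds, like those of Svitkina and Fleischer [19], use oracle constructions outside (1). Padmanabhan et al. [17] give guarantees with data-dependent errors. Feldman and Kuhnle [8] study bicriteria guarantees under knapsack, matroid and convex constraints.

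Replacing $f$ by its singleton costs, as in [4, 9], inflates the cost of a minimal optimum of (1) by at most $d$. This gives ratios of about $1/d$ for additive values and $1-e^{-1/d}$ for submodular values. We know of no earlier improvement on these ratios for (1), and of no matching hardness result.

Minimum $k$-Union [3] also charges for a union, but it rewards the chosen sets. The case $d=2$ of additive (1) is the undirected 1-neighbour knapsack problem of Borradaile, Heeringa and Wilfong [1] with unit costs. We use their partition into stars.

We also borrow the following tools:

- the splitting of a function into a modular and a submodular part [18];
- continuous greedy [2], in Feldman's distorted form [7];
- Lagrangian inequalities in the style of [10], and contention resolution in the style of [6];
- the hardness theorems of Minzer and Zheng [15, 16] and of Feige [5];
- random sparsification of constraint satisfaction problems (CSPs), as in [13, 14].

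## 3 Variational Bounds

### 3.1 Upper Bounds for $f(X)$

Two distinct circles are *adjacent* if some square covers both. A *bundle* is a set $P\subseteq U$ of one of three kinds:

- a *singleton*, where $P=\{u\}=N(j)$ for some square $j$;
- a *star*, where $2\le|P|\le L+1$ and one member, the centre, is adjacent to all the others, the leaves;
- a *fan*, where $|P|=L$ and some circle outside $P$ is adjacent to all members.

There are polynomially many bundles. Fix one kind for each, and fix a centre $w$ and a leaf $w'$ for each star.

For $T\subseteq U$, let $c(T)=\min\{f(X):T\subseteq N(X)\}$. Then $c(T)\le c(T\cup\{u\})\le c(T)+d$. When $|T|\le L+1$, a minimizer can be found by enumeration.

**Lemma 1 (Bundles).** *The set $O$ can be partitioned into bundles. For every bundle $P$ and every $T\subseteq P$,*

$$c(T)\le r|T|+\begin{cases}0&\text{for a singleton,}\\ 1-r\cdot\mathbf 1[w,w'\in T]&\text{for a star,}\\ 1&\text{for a fan.}\end{cases} \tag{2}$$

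*Proof.* Consider the adjacency graph on $O$. If $u$ is isolated, a square of $X^*$ that covers $u$ covers nothing else, so $\{u\}$ is a singleton. A minimal edge cover of the remaining vertices is a disjoint union of stars, each with at least one leaf. While such a star has more than $L$ leaves, remove $L$ of them as a fan.

Any $s\ge1$ neighbours of a circle can be covered, together with that circle, at cost at most $1+rs$. This proves (2) for fans, and for subsets of stars that contain a leaf. The cases $T=\emptyset$, $T=\{w\}$ and singletons are immediate. ∎

### 3.2 Lower Bounds for $g(X)$

Order a set $A$, and let $\widehat h(u)$ be the marginal gain of $u$ over its predecessors. As in [4, 9], submodularity gives

$$\widehat h(S):=\sum_{u\in S}\widehat h(u)\le h(S)\quad(S\subseteq A),\qquad \widehat h(A)=h(A). \tag{3}$$

Following [18], let $\ell$ be the modular function with $\ell(u)=h(U)-h(U\setminus\{u\})$, and let $h_0=h-\ell$. Then $h_0$ is monotone and submodular, and $\ell(O)\ge(1-\kappa)\mathrm{OPT}$. Since $1/r\ge1-e^{-1/r}$,

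$$(1-e^{-1/r})h_0(O)+\ell(O)/r\ \ge\ \Gamma(d,\kappa)\,\mathrm{OPT}. \tag{4}$$

### 3.3 The Prefix Rule

Consider items with weights $w_i\ge0$ and costs $0<c_i\le c_{\max}<b$. The *prefix rule*, used in the M step of [4], sorts them by decreasing $w_i/c_i$. It returns the longest prefix $I$ of total cost at most $b$.

**Lemma 2 (Prefix Rule).** *Every set $J$ of items satisfies*

$$\sum_{i\in J}w_i\le\max\Big\{1,\frac{\sum_{i\in J}c_i}{b-c_{\max}}\Big\}\sum_{i\in I}w_i .$$

*Proof.* This is clear if $I$ contains every item. Otherwise the cost of $I$ exceeds $b-c_{\max}$, and $I$ is an optimal fractional knapsack solution for its own cost. The indicator vector of $J$, divided by the displayed maximum, is feasible for that fractional knapsack. ∎

## 4 Optimization

### 4.1 Additive Values: A Price Sweep

Let $D=r+1/L$, so that $2\le D\le d$ and $d-D\le1$. The algorithm keeps a set $X$ of squares, its union $A=N(X)$, and a set $B\subseteq U\setminus A$ of circles to be covered separately. The *charge* of this state is $C=|A|+d|B|$.

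Two kinds of move may be *available at price* $\lambda>0$.

- A *group move* takes a set $Y$ of at most $L$ squares with $P=N(Y)\setminus A\ne\emptyset$ and
$$\sum_{u\in P}\min\{v_u/\lambda,\ D\}\ge|P|. \tag{5}$$
It adds $Y$ to $X$ and removes $P$ from $B$.
- A *single move* takes a circle $u\notin A\cup B$ with $v_u\ge d\lambda$ and adds it to $B$.

In a given state, the prices at which a move is available form an empty set or a computable interval $(0,\lambda_{\max}]$.

> **Algorithm 1 (Price sweep with allowed cost $\rho b$).**
> 1. Set $X=B=\emptyset$ and $\lambda=\infty$.
> 2. Replace $\lambda$ by the largest price not exceeding $\lambda$ at which a move is available, and pick such a move. If there is none, or if the move would make $C>\rho b$, go to step 4.
> 3. Perform the move and return to step 2.
> 4. Output $X$ together with one square for each circle of $B$.

There are at most $2|U|$ moves, and the output costs at most $C\le\rho b$.

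### 4.2 Submodular Values: Bundle Rounding

Define a polytope with one coordinate for each bundle:

$$\mathcal Z=\Big\{z\ge0:\ \sum_{P\ni u}z_P\le1\ \ (u\in U),\quad \sum_P|P|z_P\le b\Big\}.$$

For $y\ge0$, draw $\mathrm{Poisson}(y_P)$ copies of each bundle $P$ independently, and let $S_y$ be their union. Put $H(y)=\mathbb E\,h_0(S_y)$ and $\ell(y)=\sum_Py_P\ell(P)$.

The function $\phi(x)=-\ln(1-x)/x$, with $\phi(0)=1$, is increasing. Let $\gamma=\phi(1/r)$. The rounding relies on the inequality

$$1\le\gamma^2\le(2\ln2)^2<2\le r. \tag{6}$$

> **Algorithm 2 (Bundle rounding).**
> 1. Compute $y\in\mathcal Z/r$ by Proposition 5 below. Put $x_u=\sum_{P\ni u}y_P\le1/r$.
> 2. Draw $\mathrm{Poisson}(\gamma y_P)$ copies of each bundle $P$ independently. Each copy gives each of its circles an independent uniform *mark* in $[0,\gamma]$.
> 3. Award $u$ to the copy that gave it the smallest mark, provided this mark is at most $\phi(x_u)$. Let $T_i$ be the set awarded to copy $i$, and let $A=\bigcup_iT_i$.
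> 4. Compute $\widehat h$ on $A$. Apply the prefix rule to the nonempty sets $T_i$, with weights $\widehat h(T_i)$ and costs $c(T_i)$. Output the union of cheapest covers of the selected sets.

The output always costs at most $b$. We analyze exact sampling; finite precision adds an arbitrarily small error.

## 5 Theoretical Analysis

### 5.1 The Price Sweep

Write $t^+=\max\{t,0\}$.

**Proposition 3 (Price Inequality).** *After every move performed at price $\lambda$,*

$$\Lambda:=v(A\cup B)-\lambda C\ \ge\ (\mathrm{OPT}-D\lambda b)^+ .$$

*Proof.* Fix $\lambda$. A single move at this price changes $\Lambda$ by $v_u-d\lambda\ge0$. A group move changes it by

$$v(P\setminus B)+d\lambda|P\cap B|-\lambda|P|\ \ge\ \sum_{u\in P}\min\{v_u,D\lambda\}-\lambda|P|\ \ge\ 0.$$

It therefore suffices to treat the state in which the price was first set to $\lambda$. In that state, no move is available at any price above $\lambda$.

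All earlier moves had higher prices. Summing (5) over the earlier group moves gives $\sum_{u\in A}\min\{v_u,D\lambda\}\ge\lambda|A|$. Also, $v_u\ge d\lambda$ on $B$, and $v_u\le d\lambda$ outside $A\cup B$. Hence

$$\Lambda\ge\sum_{u\in A}(v_u-D\lambda)^++\sum_{u\notin A}(v_u-d\lambda)^+\ge0.$$

Let $Q=\{u\in O\setminus A:v_u>D\lambda\}$. Since $d-D\le1$,

$$\Lambda\ge\sum_{u\in O}(v_u-D\lambda)^+-\lambda|Q|=\mathrm{OPT}-D\lambda|O|+\sum_{u\in O}(D\lambda-v_u)^+-\lambda|Q|. \tag{7}$$

It remains to show that the last sum is at least $\lambda|Q|$.

For each $u\in Q$, choose $j_u\in X^*$ covering $u$, and put $S_u=N(j_u)\setminus A\subseteq O$. Join $u,u'\in Q$ when $S_u\cap S_{u'}\ne\emptyset$.

Suppose a component of this graph has at least $L$ vertices. Take $L$ of them that induce a connected graph. The union $P$ of their sets has size at most $d+r(L-1)=DL$, and it contains $L$ circles with $v_u/\lambda>D$. Then (5) holds at a price slightly above $\lambda$, a contradiction.

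Thus every component $K$ has fewer than $L$ vertices. Its union $P_K=\bigcup_{u\in K}S_u$ must fail (5) at all prices above $\lambda$. By continuity, $\sum_{u\in P_K}\min\{v_u,D\lambda\}\le\lambda|P_K|$. Therefore

$$\sum_{u\in P_K}(D\lambda-v_u)^+\ge(D-1)\lambda|P_K|\ge\lambda|K|.$$

The sets $P_K$ are disjoint subsets of $O$. Summing over components and using $|O|\le b$ in (7) completes the proof. ∎

**Theorem 4 (Additive Approximation).** *Algorithm 1 is deterministic and runs in polynomial time for fixed $L$. Its output has cost at most $\rho b$ and value at least*

$$\min\Big\{1,\ \frac{\rho-dL/b}{d-1+1/L}\Big\}\,\mathrm{OPT}.$$

*Proof.* If the algorithm runs out of moves, then $A\cup B$ contains every circle of positive value. Otherwise $C>\rho b-dL$, because a move raises $C$ by at most $dL$. If no move was performed, the stated bound is then trivial. In the remaining case, let $\lambda$ be the price of the last performed move, and let $\theta=\min\{1,C/(Db)\}$. Proposition 3 gives

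$$v(A\cup B)\ge\lambda C+\theta(\mathrm{OPT}-D\lambda b)\ge\theta\,\mathrm{OPT}.\qquad∎$$

### 5.2 Bundle Rounding

**Proposition 5 (Fractional Solution).** *If $b\ge d$, one can compute $y\in\mathcal Z/r$ in polynomial time such that, with probability at least $1-1/L$,*

$$H(y)+\ell(y)\ge\big(\Gamma(d,\kappa)-1/L\big)\mathrm{OPT}.$$

The proof is a standard distorted greedy argument and appears in the Appendix.

For the rounding we use two facts about a Poisson process $\Pi$ with finite intensity $\nu$ [12]. The Mecke equation, for nonnegative $F$, is

$$\mathbb E\sum_{i\in\Pi}F(i,\Pi)=\int\mathbb E\,F(i,\Pi+i)\,d\nu(i).$$

The Poincaré inequality, for square-integrable $F$, is

$$\operatorname{Var}F(\Pi)\le\int\mathbb E\big(F(\Pi+i)-F(\Pi)\big)^2\,d\nu(i).$$

We apply both to the process of marked copies.

**Proposition 6 (Rounding).** *Fix $y\in\mathcal Z/r$, and let $C=\sum_ic(T_i)$ in Algorithm 2. Then*

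$$\mathbb E\,h(A)\ge H(y)+\ell(y),\qquad \mathbb E\,C\le(1+1/L)b,\qquad \operatorname{Var}C\le d^2(L+1)b.$$

*Proof.* **Value.** The marks of $u$ form a Poisson process of rate $x_u$ on $[0,\gamma]$, and $1\le\phi(x_u)\le\gamma$. Thus $\Pr[u\in A]=1-e^{-x_u\phi(x_u)}=x_u$, which gives $\mathbb E\,\ell(A)=\ell(y)$.

Let $P_i'$ be the set of circles to which copy $i$ gives a mark of at most $1$. Then $A\supseteq\bigcup_iP_i'$. If $i$ is a copy of $P$, each member of $P$ lies in $P_i'$ with probability $1/\gamma$. For any fixed $S$, applying (3) to $T\mapsto h_0(S\cup T)-h_0(S)$ yields

$$\mathbb E\,h_0(S\cup P_i')\ge\tfrac1\gamma h_0(S\cup P)+\big(1-\tfrac1\gamma\big)h_0(S).$$

Given the copies, the sets $P_i'$ are independent. Replace them one at a time by the whole bundle with probability $1/\gamma$, and by $\emptyset$ otherwise. No replacement increases the expected value of $h_0$ on their union. The final union is distributed as $S_y$, so $\mathbb E\,h_0(A)\ge H(y)$.

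**Mean cost.** For $y_P>0$, let $T^P$ be the set awarded to an extra copy of $P$ with fresh marks. The Mecke equation gives $\mathbb E\,C=\sum_P\gamma y_P\,\mathbb E\,c(T^P)$. A mark $s$ on $u\in P$ is the smallest with probability $e^{-x_us}$. Hence

$$\Pr[u\in T^P]=\frac1\gamma\int_0^{\phi(x_u)}e^{-x_us}\,ds=\frac1\gamma .$$

Suppose $P$ is a star, and the extra copy gives marks $s,s'$ to $w,w'$. The number of copies that beat at least one of these marks is Poisson with mean at most $x_ws+x_{w'}s'$. So both marks are smallest with probability at least $e^{-x_ws}e^{-x_{w'}s'}$. Integrating gives $\Pr[w,w'\in T^P]\ge1/\gamma^2$.

By (6), $1-r/\gamma^2\le0$. Thus (2) gives $\mathbb E\,c(T^P)\le r|P|/\gamma$ for stars and singletons. For fans there is an additional term $1=|P|/L$. Since $\sum_P|P|y_P\le b/r$ and $\gamma\le r$,

$$\mathbb E\,C\le(r+\gamma/L)\sum_P|P|y_P\le(1+1/L)b.$$

**Variance.** An extra copy of $P$ contributes between $0$ and $d|P|$ to $C$. It takes at most $|P|$ circles from other copies, which lowers their total cost by between $0$ and $d|P|$. So it changes $C$ by at most $d|P|$ in absolute value. The Poincaré inequality gives

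$$\operatorname{Var}C\le\sum_P\gamma y_Pd^2|P|^2\le d^2(L+1)b.\qquad∎$$

**Theorem 7 (Submodular Approximation).** *If $b\ge d^2L^2(L+1)$, the output of Algorithm 2 has expected value at least $(\Gamma(d,\kappa)-8/L)\,\mathrm{OPT}$.*

*Proof.* Fix $y$, and let $G$ be the value of the output. The output is feasible, so $G\le\mathrm{OPT}$. Every item in step 4 costs at most $c_{\max}=d(L+1)\le b/L\le b/2$. The sets $T_i$ partition $A$, so (3) and Lemma 2 give

$$h(A)\le G\max\Big\{1,\frac{C}{b-c_{\max}}\Big\}\le G+\frac{2(C-b+c_{\max})^+}{b}\,\mathrm{OPT}.$$

By Proposition 6,

$$\mathbb E(C-b+c_{\max})^+\le b/L+c_{\max}+\sqrt{\operatorname{Var}C}\le3b/L.$$

Therefore $\mathbb E\,G\ge H(y)+\ell(y)-6\,\mathrm{OPT}/L$. The error and the failure probability in Proposition 5 each lose at most another $\mathrm{OPT}/L$. ∎

### 5.3 Matching Lower Bounds

An $r$-CSP instance $\Psi$ consists of variables over a finite alphabet and constraints, each on $r$ distinct variables. Its value $\operatorname{val}(\Psi)$ is the largest fraction of constraints satisfied by one assignment. We use two known results.

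**Fact A** (Minzer and Zheng [16, Theorem 1.4]; [15] for $r=2$). *For every $r\ge2$ and $\eta>0$, there are arbitrarily large alphabet sizes $q$ for which it is NP-hard to distinguish $\operatorname{val}(\Psi)\ge1-\eta$ from $\operatorname{val}(\Psi)\le q^{-(r-1-\eta)}$.*

**Fact B** (Feige [5]; see [11, Section 2]). *For every $\delta>0$ there are constants $s,\omega$ with the following property. Given $\omega k$ sets of size $s$ in a universe $\Omega$ of size $sk$, it is NP-hard to distinguish these cases:*

- *Some $k$ of the sets partition $\Omega$.*
- *For every $t$, any $t$ of the sets cover at most $(1-e^{-t/k}+\delta)|\Omega|$ elements.*

The statement in [11] bounds the covered fraction by $1-(1-1/k)^t+\varepsilon$ for $t\le c_0k$, for any fixed $\varepsilon,c_0>0$. Taking $\varepsilon$ small and $c_0,k$ large gives the form above. Instances with bounded $k$ can be solved directly.

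**Proposition 8 (Hidden Overlap).** *Fix $\delta\in(0,1)$. There are a polynomial $p$ and a randomized algorithm with the following behaviour. Given a SAT formula $\varphi$ and an integer $M\ge p(|\varphi|)$, it builds a bipartite graph in time polynomial in $M$. The circles consist of $M$ prizes and some supports, and each square covers one prize and $r$ supports. With probability at least $9/10$:*

1. *If $\varphi$ is satisfiable, some $X$ covers at least $(1-\delta)M$ prizes and at most $\delta M$ supports.*
2. *If $\varphi$ is unsatisfiable, every $X$ that covers $t$ prizes has $f(X)\ge rt-\delta M$.*

*Proof.* Set $\eta=\delta/10$, $\xi=\delta/(4r)$ and $a=r-1-2\eta>0$. Choose an integer $J$, and then an alphabet size $q$ from Fact A, such that

$$\Big(\frac{2r^2}{\delta J}\Big)^{\xi}\le\frac18,\qquad q^\eta\ge J^r,\qquad q^{a\xi}\ge4e. \tag{8}$$

Reduce $\varphi$ to an $r$-CSP $\Psi$ with variable set $V$. Choose $p$ so that $M\ge2|V|/\delta$ and $(rM+2)2^{-M}\le1/10$.

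**Construction.** Let $r\pi_x$ be the fraction of constraints that contain variable $x$, so that $\sum_x\pi_x=1$. Give $x$ exactly $\lceil\delta M\pi_x/2\rceil$ *clones*. There are at most $\delta M$ clones in total. The supports are the pairs (clone, label).

Draw $M$ independent *samples*. A sample is a uniformly random constraint together with an independent uniform clone of each of its variables. Each sample has its own prize. For each satisfying assignment of its constraint, create a square that covers this prize and the $r$ corresponding supports.

**Satisfiable case.** Take an assignment of value at least $1-\eta$, and give every clone the label of its variable. This selects at most $\delta M$ supports. By Markov's inequality, with probability at least $9/10$ at most $\delta M$ samples are violated. Each other sample has a square whose supports are all selected.

**Unsatisfiable case.** We use the following bound twice. If $M$ independent trials each succeed with probability at most $p_0\le1$, then at least $t$ succeed with probability at most $2^Mp_0^{\,t}$.

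A sample uses a given clone with probability at most $2r/(\delta M)$. It therefore meets a given set of at most $rM/J$ clones with probability at most $2r^2/(\delta J)$. There are at most $2^M$ sets of clones. By (8), the following fails with probability at most $2^M2^M8^{-M}=2^{-M}$:

> (i) Every set of at most $rM/J$ clones is met by at most $\xi M$ samples.

Call a set $W$ of supports *light* if it has at most $J$ labels for each clone. Say that $W$ *serves* a sample if it contains all supports of one of that sample's squares.

Fix a light $W$. Assign each variable independently by choosing a uniform clone and then a uniform label of that clone in $W$. If the clone has no label in $W$, use any label. For a uniformly random constraint, the chosen clones are distributed as in a sample. If $W$ serves that sample, the assignment satisfies the constraint with probability at least $J^{-r}$. Hence

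$$\Pr[W\text{ serves a sample}]\le J^r\operatorname{val}(\Psi)\le q^{-a}.$$

There are at most $(Mq)^m/m!\le q^me^M$ sets of $m$ supports. So the next statement fails with probability at most

$$\sum_{m=0}^{rM}q^me^M\cdot2^Mq^{-a(m/a+\xi M)}\le(rM+1)2^{-M}.$$

> (ii) Every light $W$ with $|W|\le rM$ serves at most $|W|/a+\xi M$ samples.

Assume (i) and (ii), and let $X$ cover $t$ prizes and $m$ supports. If $m>rM$, the claim is immediate. Otherwise at most $rM/J$ clones have more than $J$ covered labels. Removing their supports from the covered supports leaves a light set $W$. Each covered prize belongs to a sample that meets one of those clones or is served by $W$. Thus $t\le m/a+2\xi M$, and

$$f(X)=t+m\ge(1+a)t-2a\xi M\ge rt-2\eta M-2r\xi M\ge rt-\delta M.\qquad∎$$

**Theorem 9 (Exact Thresholds).** *Fix $d\ge3$.*

1. *For additive values and allowed cost $\rho b$, with $\rho\ge1$ fixed, the threshold is $\min\{1,\rho/(d-1)\}$.*
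2. *For additive values in $[1,R]$, with $R>1$ fixed, the threshold of (1) is $(R+d-2)/((d-1)R)$.*
3. *For $h$ of curvature at most $\kappa\in[0,1]$, the threshold of (1) is $\Gamma(d,\kappa)$.*

*The algorithms in parts 1 and 2 are deterministic. The lower bounds hold for explicitly given functions.*

*Proof.* **Algorithms.** Parts 1 and 3 follow from Theorems 4 and 7. Take $L$ large, and use enumeration when $b$ is small.

For part 2, run part 1 with $\rho=1$ and values $v_u-1$. Then add squares for as long as the budget permits. The result covers either all circles or more than $b-d$ of them. Let $\mathrm{OPT}'\le(R-1)b$ be the optimum for the shifted values, so that $\mathrm{OPT}\le\mathrm{OPT}'+b$. The ratio is at least

$$\frac{(1/r-\varepsilon)\mathrm{OPT}'+b-d}{\mathrm{OPT}'+b}\ \ge\ \frac{(R-1)/r+1}{R}-\varepsilon-\frac db .$$

Enumeration again handles small $b$.

**Lower bounds for parts 1 and 2.** Apply Proposition 8 with $\delta M$ an integer, and set $b=M$. Give each prize value $1$ and each support value $\sigma\in[0,1)$.

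In the satisfiable case, keep one square for each of $(1-\delta)M$ covered prizes. This is feasible, so $\mathrm{OPT}\ge(1-\delta)M$. In the unsatisfiable case, a solution of cost at most $\rho M$ covers $t\le(\rho+\delta)M/r$ prizes. Its value is

$$\sigma f(X)+(1-\sigma)t\le\Big(\sigma\rho+(1-\sigma)\frac{\rho+\delta}{r}\Big)M.$$

For part 1 take $\sigma=0$. For part 2 take $\sigma=1/R$ and $\rho=1$, and multiply all values by $R$.

**Lower bound for part 3.** Reduce the same formula $\varphi$ to a set system as in Fact B. Taking disjoint copies multiplies $k$ and preserves both cases, by concavity of $1-e^{-x}$. We may therefore assume that $M=\omega k$ is large enough for Proposition 8 with error $\delta/\omega$, and that $k\ge1/\delta$.

Identify the $M$ prizes with the $M$ sets, and put $b=k$. For a set $S$ of circles, let $t(S)$ be its number of prizes. Let $\operatorname{cov}(S)$ be the size of the union of the corresponding sets. Define

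$$h(S)=\kappa\,\frac{\operatorname{cov}(S)}{sk}+(1-\kappa)\frac{t(S)}k .$$

Supports have value zero. Each prize has singleton value $1/k$ and marginal gain at least $(1-\kappa)/k$. So $h$ has curvature at most $\kappa$.

In the satisfiable case, the solution from Proposition 8 misses at most $\delta k$ prizes and uses at most $\delta k$ supports. Keep one square for each of $\lfloor(1-\delta)k\rfloor$ covered prizes from the partition of $\Omega$. This is feasible and has value at least $1-2\delta$.

In the unsatisfiable case, a feasible solution covers at most $(1+\delta)k/r$ prizes. Its value is at most

$$\kappa\big(1-e^{-(1+\delta)/r}+\delta\big)+(1-\kappa)\frac{1+\delta}r\le\Gamma(d,\kappa)+2\delta.$$

**Deciding SAT.** Suppose an algorithm exceeds one of the thresholds by $\varepsilon$, and take $\delta$ sufficiently small. In the satisfiable case, all allowed solutions have value $O(\mathrm{OPT})$. So the algorithm exceeds the bound for the unsatisfiable case with constant probability. Repeating it on the same instance decides $\varphi$ with error below $1/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

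**Corollary 10 (Covering Version).** *For additive values, minimizing $f(X)$ subject to $g(X)\ge\tau$ admits a $(d-1+\varepsilon)$-approximation. It admits no $(d-1-\varepsilon)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* With $\rho=d-1+\varepsilon$ and $L>1/\varepsilon$, Theorem 4 gives value at least $\mathrm{OPT}$ once $b$ exceeds a constant. Try every $b$, using enumeration for small $b$, and return the cheapest output that reaches $\tau$.

For hardness, use the instances above with $\sigma=0$ and $\tau=(1-\delta)M$. The minimum cost is at most $M$ in one case and at least $(r(1-\delta)-\delta)M$ in the other. ∎

## 6 Examples

### 6.1 Performance of the EM Algorithm

Start the EM algorithm of [4] from $X_0=\emptyset$, as in the experiments there. Iteration $t$ applies the prefix rule to the squares. The weights $\widehat g(j)$ are the marginal gains of $g$ along an ordering. The cost of $j$ is its marginal gain in $f$ over a subset of $X_t\setminus\{j\}$. We credit EM with its best feasible iterate.

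**Proposition 11 (Exact Ratio of EM).** *For additive values, the worst-case ratio of EM on (1) is at least $(1-d/b)/d$ when $b>d$. It tends to $1/d$ as $b\to\infty$ through multiples of $d$, even when $\kappa_g=0$.*

*Proof.* In the first iteration the costs are $|N(j)|$, so $X_1$ is feasible. The weight $\widehat g(j)$ is the value of the circles that $j$ covers first in the ordering. At most $b$ squares are first to cover some circle of $O$. Together they have weight at least $\mathrm{OPT}$ and cost at most $db$. Lemma 2 gives $g(X_1)\ge\widehat g(X_1)\ge\frac{b-d}{db}\mathrm{OPT}$.

For the converse, take two families of squares on disjoint sets of circles:

- There are $b/d$ pairwise disjoint *decoys*. Each covers one circle of value $1+\delta$ and $d-1$ circles of value $0$.
- There are $b-d+1$ squares that share $d-1$ circles of value $0$. Each also covers a private circle of value $1$.

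The function $g$ is modular, so $\widehat g=g$ and $\kappa_g=0$. Every square has marginal cost $d$ over any set of other decoys. Every iteration therefore selects exactly the decoys, for value $(1+\delta)b/d$. The second family is feasible and has value $b-d+1$. Let $\delta\to0$ and $b\to\infty$. ∎

On this instance the Approximate Optimality theorem of [4] predicts a ratio tending to $1$. Its proof compares the optimum of the surrogate problem with $X^*$, but $X^*$ need not satisfy the surrogate constraint.

### 6.2 Sets of Size Two

The assumption $d\ge3$ is necessary. At $d=2$ the additive formula would give threshold $1$, which is false unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

To see this, use the incidence graph of the set system in Fact B, as in [1]. Elements are circles of value $1$, sets are circles of value $0$, and each incidence is a square. Put $b=(s+1)k$. In the first case of Fact B, the optimum is $sk$. In the second, a solution containing at least $2k$ set circles has value at most $(s-1)k$. Any other solution has value at most $(1-e^{-2}+\delta)sk$. For $\delta<e^{-2}$ this is a constant gap.

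## 7 Conclusions

On the running example of [4], the ratio $1/d$ of EM can be raised to $1/(d-1)-\varepsilon$ for every fixed $d\ge3$. It cannot be raised to $1/(d-1)+\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also determined how this threshold changes with curvature, budget violation and the range of values. The results concern problem (1) rather than arbitrary instances of SMCP. The threshold for $d=2$ remains open, as does a deterministic version of Proposition 8.

## Appendix: Proof of Proposition 5

Let $\mu=\max_uh(\{u\})$. Every single square is feasible, so $\mu\le\mathrm{OPT}$. Set $K=2Lb^2$, $\delta=1/(rK)$ and $\beta_i=(1-\delta)^{K-1-i}$.

Start from $y^0=0$. At step $i=0,\dots,K-1$, let

$$a_P=\mathbb E\big[h_0(S_{y^i}\cup P)-h_0(S_{y^i})\big]\in[0,|P|\mu].$$

By Hoeffding's inequality, polynomially many samples give estimates $\tilde a_P$ within $\mu/(4Lb)$, for all steps and bundles, with probability at least $1-1/L$. Choose $z\in\mathcal Z$ maximizing $\sum_Pz_P(\beta_i\tilde a_P+\ell(P))$, and put $y^{i+1}=y^i+\delta z$. By convexity, $y^K\in\mathcal Z/r$ always holds.

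Assume the estimates are accurate. The partition of $O$ in Lemma 1 is a point of $\mathcal Z$. By monotonicity and submodularity, its bundles satisfy $\sum_Pa_P\ge h_0(O)-H(y^i)$. Every point of $\mathcal Z$ has $\sum_Pz_P\le b$. Hence

$$\sum_Pz_P\big(\beta_ia_P+\ell(P)\big)\ge\beta_i\big(h_0(O)-H(y^i)\big)+\ell(O)-\frac\mu{2L}.$$

The set $S_{y^{i+1}}$ arises from $S_{y^i}$ by adding independent Poisson copies with means $\delta z_P$. Counting only the event that exactly one copy is added gives

$$H(y^{i+1})-H(y^i)\ge e^{-\delta b}\,\delta\sum_Pz_Pa_P\ge\delta\Big(\sum_Pz_Pa_P-\frac\mu{2L}\Big).$$

The last step uses $\sum_Pz_Pa_P\le b\mu$ and $\delta b^2\le1/(2L)$.

Let $\Phi_i=(1-\delta)^{K-i}H(y^i)+\ell(y^i)$. The two inequalities give

$$\Phi_{i+1}-\Phi_i\ge\delta\big(\beta_ih_0(O)+\ell(O)-\mu/L\big).$$

We have $\Phi_0=0$, $\delta K=1/r$, and $\delta\sum_i\beta_i=1-(1-\delta)^K\ge1-e^{-1/r}$. Summing over $i$ and applying (4) proves the proposition for $y=y^K$. ∎

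## References

[1] G. Borradaile, B. Heeringa, G. Wilfong. The knapsack problem with neighbour constraints. arXiv:0910.0777.

[2] G. Călinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[3] E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. arXiv:1611.07866.

[4] J. Du, Z. Hua, S. Yang. Variational optimization for the submodular maximum coverage problem. arXiv:2006.05583.

[5] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[6] U. Feige, J. Vondrák. The submodular welfare problem with demand queries. *Theory of Computing*, 2010.

[7] M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.

[8] M. Feldman, A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248.

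[9] R. Iyer, J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. NIPS 2013. arXiv:1311.2106.

[10] K. Jain, V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 2001.

[11] M. Kapralov, I. Post, J. Vondrák. Online submodular welfare maximization: Greedy is optimal. arXiv:1204.1025.

[12] G. Last, M. Penrose. *Lectures on the Poisson Process*, Chapters 4 and 18. Cambridge University Press, 2017.

[13] E. Lee, P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs. ITCS 2024.

[14] E. Lee, O. Svensson, T. Thiery. Asymptotically optimal hardness for k-set packing and k-matroid intersection. arXiv:2409.17831.

[15] D. Minzer, K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. STOC 2024.

[16] D. Minzer, K. Z. Zheng. Near optimal hardness of approximating k-CSP. arXiv:2510.23991.

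[17] M. R. Padmanabhan, Y. Zhu, S. Basu, A. Pavan. Maximizing submodular functions under submodular constraints. UAI 2023.

[18] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. arXiv:1311.4728.

[19] Z. Svitkina, L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. arXiv:0805.1071.
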